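# What a Generic Linear Term Buys: The Smoothed Complexity of Stochastic Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for nonconvex-concave minimax problems are often proved under strict complementarity, on the grounds that this condition holds when the objective has a generic linear term. The constants in such rates depend on the instance and can be arbitrarily large. We determine what a random linear term in the max variable guarantees uniformly over instances.

For the point-wise maximum of finitely many nonconvex losses, we give a federated algorithm, FedBridge, that finds an $\epsilon$-stationary point of the Moreau envelope with $\tilde O(m^{-1}\epsilon^{-4})$ samples on each of $m$ clients and $O(\epsilon^{-2})$ communication rounds. It needs no complementarity condition, error bound or bounded iterates, and a Gaussian perturbation of order $\epsilon$ suffices. The sample bound has the optimal exponent.

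For general nonconvex-concave problems, we prove that every randomized algorithm needs $\Omega(\epsilon^{-6})$ samples in total, whatever the distribution of the linear term. This holds even with bilinear coupling and a max variable of logarithmic dimension, and it matches the worst-case upper bound.

## 1 INTRODUCTION

**Table 1.** Cost of finding an $\epsilon$-stationary point of the Moreau envelope with $m$ participating clients.

| Result | Additional condition | Per-client samples | Rounds |
|---|---|---|---|
| *Point-wise maximum* | | | |
| FESS-GDA (Shen et al., 2024)ᵃ | strict complementarity, bounded iterates | $O(m^{-1}\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| Prox-linear (Zhang and Xiao, 2022) | smooth samples, $m=1$ | $O(\epsilon^{-5})$ | – |
| **FedBridge, Theorem 3.1** | random linear term | $\tilde O(m^{-1}\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| *Nonconvex-concave* | | | |
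| FESS-GDA (Shen et al., 2024) | Lipschitz in $y$ | $O(m^{-1}\epsilon^{-8})$ | $O(\epsilon^{-4})$ |
| SAPD+ (Zhang et al., 2022) | $m=1$ | $O(\epsilon^{-6})$ | – |
| **Lower bound, Theorem 3.2** | any random linear term | $\Omega(m^{-1}\epsilon^{-6})$ | – |

ᵃ The constants depend on an error-bound modulus of the instance.

Minimizing the worst of several nonconvex losses is the basic problem of fair and group-robust learning. Zhang et al. (2020) showed that, under strict complementarity, a smoothed gradient method solves it at the rate of smooth minimization. Shen et al. (2024) extended this result to stochastic and federated problems. Their Remark 3.1 supports the assumption by observing that it is generic when the objective contains a continuously distributed linear term.

Genericity alone does not give a complexity bound. The function $\max\{\theta x+g_1,-\theta x+g_2\}$ satisfies strict complementarity for all offsets $g_1,g_2$. Yet the modulus of the dual error bound used in these analyses grows like $1/\theta$ as $\theta\to0$. Minimizing over $x$ cancels the offsets and returns the iterates to the nearly degenerate kink. This leads to our first question: **Does a random linear term give the rate of smooth minimization uniformly over all instances?**

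Hard instances for nonconvex-concave problems rely on dual slopes of order $\epsilon^2$, which a much larger random linear term would appear to overwhelm. So we also ask: **Is the $\epsilon^{-6}$ cost of general nonconvex-concave problems an artifact of non-generic instances?**

The answers are yes and no, respectively.

### 1.1 Problem Setting

We consider

$$\min_{x\in\mathbb R^{d_1}}\Big\{\Phi_g(x)=\max_{y\in Y}\ f(x,y)+\langle g,y\rangle\Big\},\qquad f=\frac1M\sum_{i=1}^Mf_i. \tag{1}$$

Here $Y\subset\mathbb R^n$ is convex and compact, $f$ is concave in $y$, and $f_i$ belongs to client $i$. As usual in smoothed analysis, an adversary first chooses the functions and their stochastic oracles. Then $g$ is drawn once, and the algorithm must solve the perturbed problem.

Both theorems concern objectives of the form

$$f(x,y)=F_0(x)+F(x)^\top y-r(y),\qquad r\text{ convex}. \tag{2}$$

The point-wise maximum of losses $G_0,\dots,G_n$ is the case $F_0=G_0$, $F_j=G_j-G_0$, $r=0$ and $Y=\{y\ge0:\sum_jy_j\le1\}$. A linear term then adds a constant offset to each loss.

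### 1.2 Contributions

- **An optimal rate when $r$ is known.** FedBridge uses $\tilde O(m^{-1}\epsilon^{-4})$ samples per client for every distribution of $g$ with a density. The constants are polynomial in $n$ and the basic problem parameters. The method lets its estimates of the losses drift, and steers them back along a Gaussian bridge that ends at a random output time.

- **A tight lower bound when $r$ is sampled.** One distribution over instances, chosen without reference to $g$, forces $\Omega(\epsilon^{-6})$ samples for every $g$. The bound applies to all randomized algorithms, including those that know $g$.

Thus the smoothed sample complexity of (2) is $\tilde\Theta(\epsilon^{-4})$ when noise affects only $F_0$ and $F$. It is $\Theta(\epsilon^{-6})$ when noise also affects $r$.

### 1.3 Related Works

**Point-wise maximum.** Without a regularity condition, the best published stochastic bound that we know is $O(\epsilon^{-5})$. It is attained by variance-reduced prox-linear methods with smooth samples (Zhang and Xiao, 2022; Tran-Dinh et al., 2020). We borrow their recursive tracking of the inner map. Our step and criticality measure come from composite trust-region methods (Cartis et al., 2011). Estimating an increment from a gradient at a random point of a segment is also a known device (e.g., Cutkosky et al., 2023).

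**Nonconvex-concave.** SAPD+ attains $O(\epsilon^{-6})$ (Zhang et al., 2022). Wu et al. (2026) prove a worst-case stochastic lower bound for zero-respecting algorithms. Pan et al. (2026) settle the deterministic complexity, and Song and Xu (2026) treat variance reduction. Our contribution is hardness that survives perturbation, rather than the worst-case exponent. We use the chains of Carmon et al. (2020) and the rarely informative oracle of Arjevani et al. (2023). Chains of hidden sign vectors also appear in Peng et al. (2026).

**Genericity and smoothed analysis.** Drusvyatskiy et al. (2016) prove qualitative regularity under generic linear perturbations. Smoothed analysis is due to Spielman and Teng (2004). Anagnostides and Sandholm (2024) apply it to matrix games by bounding an error-bound modulus; see also Cortild and Cartis (2026). The example above rules out that route here. We instead use the classical relation between random walks and their bridges, which also underlies stochastic localization (Eldan, 2013).

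## 2 PRELIMINARIES

**Notations.** The norm $\|\cdot\|$ is Euclidean. TV and KL denote total variation distance and relative entropy, and $\tilde O$ hides logarithms. Each $\zeta$ denotes a fresh $N(0,I_n)$ vector.

One *sample* is one oracle call at a chosen point $(x,y)$. It returns $\nabla f_i(x,y;\xi)+(0,g)$ with fresh randomness $\xi$, independent of $g$.

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 2.2 (Bounded variance).** The vector $\nabla f_i(x,y;\xi)$ has mean $\nabla f_i(x,y)$ and variance at most $\sigma^2$.

**Assumption 2.3 (Participation).** Either $m=M$ clients participate, or all $f_i$ coincide and any $m$ participate.

**Assumption 2.4 (Initial gap).** $\mathbb E_g[\Phi_g(x_0)-\inf\Phi_g]\le\Delta$.

No bound on heterogeneity and no smoothness of individual samples is assumed.

**Definition 2.1 (Stationarity).** Let $\hat x=\arg\min_{x'}\{\Phi_g(x')+\ell\|x'-x\|^2\}$. The point $x$ is *$\epsilon$-stationary* if $2\ell\|\hat x-x\|\le\epsilon$.

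The left side is the gradient norm of the Moreau envelope of $\Phi_g$ with parameter $1/(2\ell)$.

## 3 FEDBRIDGE

### 3.1 Algorithm

**Assumption 3.1 (Known dual term).** The global objective has the form (2), and $r$ is known. Moreover $\{0,e_1,\dots,e_n\}\subset Y\subset\{\|y\|_1\le R\}$.

The point-wise maximum has $R=1$. In general the condition on $Y$ is a choice of coordinates. If a simplex of maximum volume in $Y$ is mapped to the standard one, Cramer's rule gives $R\le n$. Our upper bound uses smoothness only in $x$, which this change preserves.

Define

$$h(v)=\max_{y\in Y}\{\langle v,y\rangle-r(y)\},\qquad \mathsf m(J,v,d)=J_0d+h(v+J_1d),$$

where $J=(J_0,J_1)$. Write $J(x)$ for the pair of Jacobians of $F_0$ and $F$. Then $\Phi_c(x)=F_0(x)+h(F(x)+c)$ for every $c\in\mathbb R^n$.

The server forms three estimates by averaging over the clients. All use separate samples.

- **Jacobian $\hat J(x)$.** Each client averages $K$ stochastic $x$-gradients at each of $y=0,e_1,\dots,e_n$. The average at $0$ is $\hat J_0$. The average at $e_j$ minus $\hat J_0$ is row $j$ of $\hat J_1$.

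- **Increment $\hat D(x,d)$.** For coordinate $j$, each client averages $K$ independent copies of
$$\langle\nabla_xf_i(x+\theta d,e_j;\xi)-\nabla_xf_i(x+\theta d,0;\xi'),\,d\rangle,\qquad\theta\sim\mathrm{Unif}[0,1].$$
This estimates $F(x+d)-F(x)$.

- **Value $\hat V(x,k)$.** Each client averages $\lceil B/(mk)\rceil$ stochastic $y$-gradients at $(x,0)$, and the server adds $\nabla r(0)$. This estimates $F(x)+g$.

**Algorithm 1 (FedBridge).** Input: $x_0,a,s,T,K,B$.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and put $k_t=\tau-t+1$.
2. Set $v_0=\hat V(x_0,k_0)+s\sqrt{k_0}\,\zeta$.
3. For $t=0,\dots,\tau-1$:
   - let $d_t$ be the least-norm minimizer of $\mathsf m(\hat J(x_t),v_t,d)$ over $\|d\|\le a$;
   - set $c_t=(\hat V(x_t,k_t)-v_t)/k_t+s\sqrt{1-1/k_t}\,\zeta$;
   - set $x_{t+1}=x_t+d_t$ and $v_{t+1}=v_t+\hat D(x_t,d_t)+c_t$.
4. Return $x_\tau$.

Put $S_t=v_t-F(x_t)$. Iteration $t$ is a trust-region step on $\Phi_{S_t}$, the problem with the wrong linear term $S_t$. Keeping $S_t$ within $\epsilon^2$ of $g$ throughout is what costs earlier methods $\epsilon^{-5}$ samples. FedBridge lets this error reach order $\epsilon$ and removes it only at time $\tau$.

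For a fixed $g$, this final correction could destroy stationarity. For a random $g$, the bridge has nearly the law of a free random walk. The iterates then carry almost no information about $\tau$, so $x_\tau$ is as good as a typical iterate.

### 3.2 Complexity

#### 3.2.1 Point-Wise Maximum and Known Dual Terms

**Theorem 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold, let $g$ have a density, and let $\delta\in(0,1)$. There is $\epsilon_0>0$, depending only on the law of $g$, on $\delta$ and on $\Delta/\ell$, such that the following holds for all $\epsilon\le\min\{\epsilon_0,\sqrt{\ell\Delta}\}$.*

*Algorithm 1 with the parameters (3) returns an $\epsilon$-stationary point of $\Phi_g$ with probability at least $1-\delta$ over $g$, the samples and its own randomness. It uses $O(\ell\Delta\epsilon^{-2})$ rounds and*

$$\tilde O\left(\frac{n\ell\Delta}{\epsilon^2}+\frac{R^2(n^2\ell\Delta+\ell^2)(\sigma^2+\epsilon^2)}{m\,\epsilon^4}\right)$$

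*samples per client. The hidden constants depend only on $\delta$, polynomially in $1/\delta$. If $g$ is Gaussian with covariance at least $\rho^2I$, one may take $\epsilon_0=\rho\sqrt{\ell/(n\Delta)}$.*

Once $\rho\ge\epsilon\sqrt{n\Delta/\ell}$, the bound contains no factor of $1/\rho$. The theorem also covers problems such as $\max\{g_0,x+g_1\}$, for which strict complementarity fails at every offset. In return, messages have size $O(nd_1)$ and the server solves a convex subproblem in each iteration.

The exponent is optimal. Arjevani et al. (2023, Theorem 3 and its proof) construct $\ell$-smooth functions with gap $\Delta$ and the following property. Any randomized algorithm using fewer than a constant times $\ell\Delta\sigma^2\epsilon^{-4}$ samples has gradient norm above $\epsilon$ with probability at least $1/2$. Take such a function as $F_0$, with $F=0$. Then $g$ only adds a constant to $\Phi_g$, and an $\epsilon$-stationary point satisfies $\|\nabla F_0(x)\|\le3\epsilon/2$.

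#### 3.2.2 Nonconvex-Concave

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\ell,D,\Delta>0$, $\sigma\ge0$ and $0<\epsilon\le c_0\min\{\ell D,\sqrt{\ell\Delta}\}$. Put*

$$N=c_0\left(\frac{\ell\Delta}{\epsilon^2}+\frac{\ell^3D^2\sigma^2\Delta}{\epsilon^6}\right).$$

*There are a dimension $n\le C_0\log(2+N)$, a cube $Y\subset\mathbb R^n$ of diameter $D$, and a distribution over instances such that:*

1. *Every instance has identical clients, has the form (2) with a fixed linear map $F$, and satisfies Assumptions 2.1–2.3. For all $g$,*
$$\Phi_g(0)-\inf\Phi_g\le(\Delta+D\|g\|)/2.$$
2. *For every $g\in\mathbb R^n$, any randomized algorithm that knows $g$ and uses at most $N$ samples in total returns an $\epsilon$-stationary point of $\Phi_g$ with probability at most $1/10$.*

The distribution does not depend on $g$. By averaging, for every algorithm and every law of $g$ there is a single instance on which the success probability is at most $1/10$. Assumption 2.4 holds whenever $\mathbb E\|g\|\le\Delta/D$, so the perturbation may be as large as the initial gap allows.

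The separation between the two theorems does not come from the dimension. On the same cube, with Gaussian $g$ of size $\rho\ge\epsilon\,\mathrm{polylog}(1/\epsilon)$, Theorem 3.1 gives $\tilde O(\epsilon^{-4})$ whenever $r$ is known.

The construction stores a linked list of secret sign vectors in $r$. Each sign is encoded by the presence or absence of a smoothed kink. Primal variables in a periodic potential absorb $g$, leaving only its phase modulo the period. For random phases, about three quarters of the signs are decoded correctly at every approximate stationary point. This suffices to push $x$ toward the next entry of the list, so no point before the end is stationary.

## 4 CONCLUSION

A random linear term makes the point-wise maximum of nonconvex losses as cheap, in its dependence on $\epsilon$, as one smooth loss. It does not improve the exponent for general stochastic nonconvex-concave problems. We have not determined the optimal dependence on $n$ in Theorem 3.1, the smoothed complexity with exact gradients, or the effect of richer perturbations.

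## References

- Anagnostides, I. and Sandholm, T. (2024). Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cartis, C., Gould, N. and Toint, Ph. (2011). On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*
- Cortild, D. and Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
- Cutkosky, A., Mehta, H. and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML.*
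- Drusvyatskiy, D., Ioffe, A. and Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Pan, S., Zheng, T. and Li, J. (2026). Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
- Peng, Y., Tang, Z. and Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Shen, W., Huang, M., Zhang, J. and Shen, C. (2024). Stochastic smoothed gradient descent ascent for federated minimax optimization. *AISTATS.*
- Song, J. and Xu, Z. (2026). Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM.*
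- Tran-Dinh, Q., Pham, N. and Nguyen, L. (2020). Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. *ICML.*
- Wu, Q., Gu, Z. and Yang, J. (2026). Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
- Zhang, Jiawei, Xiao, P., Sun, R. and Luo, Z.-Q. (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS.*
- Zhang, Junyu and Xiao, L. (2022). Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*
- Zhang, X., Aybat, N. S. and Gürbüzbalaban, M. (2022). SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS.*

# Supplementary Material

Section A proves Theorem 3.1 and Section B proves Theorem 3.2. Auxiliary symbols are local to each section.

## A Point-Wise Maximum and Known Dual Terms

### A.1 Notations

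Let $\omega=\sqrt{2\ln(2n)}$, so that $\omega\ge1$ and $\mathbb E\|\zeta\|_\infty\le\omega$. Set

$$\begin{gathered}
a=\frac{\delta\epsilon}{16\ell},\qquad T=\Big\lceil\frac{\Delta}{\ell a^2}\Big\rceil,\qquad s=\frac{\ell a^2}{20R\omega},\qquad H=2+\ln T,\\
\nu=\frac{\delta s}{2\sqrt H},\qquad B=\frac{\sigma^2+\ell^2a^2}{\nu^2},\qquad K=\Big\lceil\frac{2na^2B}{m}\Big\rceil.
\end{gathered}\tag{3}$$

Define the criticality measure and the tracking error by

$$\chi(x,v)=h(v)-\min_{\|d\|\le a}\mathsf m(J(x),v,d)\ge0,\qquad \eta_t=\hat D(x_t,d_t)-F(x_{t+1})+F(x_t).$$

Then $S_{t+1}=S_t+\eta_t+c_t$.

The function $h$ is convex and $R$-Lipschitz for $\|\cdot\|_\infty$. Hence $\chi(x,\cdot)$ is $2R$-Lipschitz for that norm. Since each $f(\cdot,y)$ is $\ell$-smooth, for all $x,d,c$,

$$\big|\Phi_c(x+d)-F_0(x)-\mathsf m(J(x),F(x)+c,d)\big|\le\tfrac\ell2\|d\|^2. \tag{4}$$

### A.2 Preliminary Lemmas

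**Lemma A.1.** *If $x$ is not $\epsilon$-stationary for $\Phi_g$, then $\chi(x,F(x)+g)>a\epsilon/2$.*

**Proof.** Let $q=\|\hat x-x\|>\epsilon/(2\ell)\ge a$. The objective defining $\hat x$ is $\ell$-strongly convex, so $\Phi_g(x)\ge\Phi_g(\hat x)+\frac32\ell q^2$. By (4), the step $\hat x-x$ lowers the model by at least $\ell q^2$. By convexity of the model, the step $(a/q)(\hat x-x)$ lowers it by at least $a\ell q>a\epsilon/2$. ∎

**Lemma A.2.** *For fixed $x$ and $\|d\|\le a$:*

1. *$\hat D(x,d)$ has mean $F(x+d)-F(x)$ and variance at most $\nu^2$.*
2. *$\mathbb E\|\hat V(x,k)-F(x)-g\|^2\le k\nu^2$.*
3. *The error $\mathcal E(x)=\sup_{v,\,\|d'\|\le a}|\mathsf m(\hat J(x),v,d')-\mathsf m(J(x),v,d')|$ has mean at most $2R\nu$.*

**Proof.** Unbiasedness follows from Assumption 2.3 and the fundamental theorem of calculus.

Given $\theta$, a summand of $\hat D_j$ has variance at most $2\sigma^2a^2$. Its conditional mean is $2\ell a^2$-Lipschitz in $\theta$. Its total variance is therefore at most $2a^2(\sigma^2+\ell^2a^2)$. Averaging $mK$ independent terms and summing over $j$ proves part 1.

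Part 2 holds because $\hat V(x,k)$ averages at least $B/k$ samples.

For part 3, note that $\mathcal E(x)\le a\|\hat J_0-J_0\|+Ra\|\hat J_1-J_1\|_F$. Both norms have second moment at most $2n\sigma^2/(mK)\le\nu^2/a^2$. ∎

### A.3 Comparison with a Free Walk

Fix $\tau$, and record the variables $(g,S_0,(d_t,\eta_t,c_t)_{t<\tau})$. They determine every $x_t$ and $S_t$. Let $P$ be their law under Algorithm 1.

The conditional law of $(d_t,\eta_t)$ depends only on $(x_t,S_t)$. It depends on neither $g$ nor $\tau$, because it uses only $x$-gradients.

Define a reference law $Q$ as follows. Draw $S_0$ from the law of $g$. Generate $(d_t,\eta_t)$ by the same rule as in $P$, but let the $c_t$ be independent $N(0,s^2I)$ vectors. At the end, *define* $g=S_\tau+s\zeta$.

**Lemma A.3.** *Under $Q$, with $\tau$ uniform, $x_\tau$ fails to be $\epsilon$-stationary for $\Phi_g$ with probability at most $\delta/4$.*

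**Proof.** Under $Q$ the process $(x_t,S_t)$ does not depend on $\tau$, so we may run it to time $T$. By (4) and the choice of $d_t$,

$$\Phi_{S_{t+1}}(x_{t+1})\le\Phi_{S_t}(x_t)-\chi(x_t,v_t)+2\mathcal E(x_t)+\tfrac12\ell a^2+R\|S_{t+1}-S_t\|_\infty.$$

We also have

$$\Phi_{S_T}(x_T)\ge\inf\Phi_{S_0}-R\sum_{t<T}\|S_{t+1}-S_t\|_\infty,\qquad \mathbb E\|S_{t+1}-S_t\|_\infty\le\nu+s\omega\le2s\omega.$$

Sum over $t$, take expectations, and use Assumption 2.4 and Lemma A.2. This gives

$$\mathbb E\chi(x_\tau,v_\tau)\le\Delta/T+\tfrac12\ell a^2+8Rs\omega.$$

Replacing $v_\tau$ by $F(x_\tau)+g=v_\tau+s\zeta$ adds at most $2Rs\omega$. By (3),

$$\mathbb E\chi(x_\tau,F(x_\tau)+g)\le2\ell a^2=\delta a\epsilon/8.$$

Lemma A.1 and Markov's inequality finish the proof. ∎

Let $p$ be the density of $g$, and put $\vartheta(t)=\frac12\mathbb E\|p(\cdot+t\zeta)-p\|_{L^1}$.

**Lemma A.4.** *For each $\tau$, $\mathrm{TV}(P,Q)\le\delta/2+\vartheta(s\sqrt{k_0})$.*

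**Proof.** We pass from $P$ to $Q$ in three steps.

*Step 1: exact values.* Let $P_1$ be the law obtained by replacing every $\hat V(x,k)$ with $F(x)+g$. Under $P_1$, we have $S_0=g+s\sqrt{k_0}\zeta$. Given $g$ and the past,

$$c_t\sim N\big((g-S_t)/k_t,\ (1-1/k_t)s^2I\big), \tag{5}$$

independently of $(d_t,\eta_t)$.

Under $P$, these conditional laws are mixtures of Gaussians with the same covariances and shifted means. The chain rule, convexity of KL and Lemma A.2 give

$$\mathrm{KL}(P\|P_1)\le\frac{\nu^2}{2s^2}\Big(1+\sum_{t<\tau}\frac1{k_t-1}\Big)\le\frac{\nu^2H}{2s^2}=\frac{\delta^2}8.$$

*Step 2: exchange the endpoints.* Let $P_2$ draw $S_0\sim p$, set $g=S_0-s\sqrt{k_0}\zeta$, and continue as $P_1$ does. Conditioning on $\zeta$ shows that $\mathrm{TV}(P_1,P_2)\le\vartheta(s\sqrt{k_0})$.

*Step 3: release the bridge.* Let $\varphi_k$ be the density of $N(0,ks^2I)$. The density of (5) at $c$ equals

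$$\varphi_1(c)\,\frac{\varphi_{k_t-1}(g-S_t-c)}{\varphi_{k_t}(g-S_t)}.$$

Put $w_t=g-S_t-c_t$, so that $g-S_{t+1}=w_t-\eta_t$. The kernels of $(d_t,\eta_t)$ are the same under $P_2$ and $Q$. Since $k_{t+1}=k_t-1$ and $k_\tau=1$,

$$\frac{dP_2}{dQ}=\frac{\varphi_{k_0}(g-S_0)}{\varphi_1(g-S_\tau)}\prod_{t<\tau}\frac{\varphi_{k_{t+1}}(w_t)}{\varphi_{k_t}(g-S_t)}=\prod_{t<\tau}\frac{\varphi_{k_{t+1}}(w_t)}{\varphi_{k_{t+1}}(w_t-\eta_t)}.$$

The logarithm of factor $t$ is $(\|\eta_t\|^2-2\langle w_t,\eta_t\rangle)/(2k_{t+1}s^2)$. Under $P_2$, the vector $w_t$ is square integrable. Also, $\eta_t$ has mean zero given $g$, the past, $d_t$ and $c_t$. The cross terms therefore vanish in expectation, and

$$\mathrm{KL}(P_2\|Q)\le\sum_{t<\tau}\frac{\nu^2}{2k_{t+1}s^2}\le\frac{\delta^2}8.$$

By Pinsker's inequality, Steps 1 and 3 each contribute at most $\delta/4$ to the total variation distance. ∎

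### Proof of Theorem 3.1

Translation is continuous in $L^1$. By dominated convergence, there is $t_0>0$ with $\vartheta\le\delta/4$ on $[0,t_0]$. For a Gaussian with covariance at least $\rho^2I$, Pinsker's inequality gives $\vartheta(t)\le t\sqrt n/(2\rho)$. In that case $t_0=\delta\rho/(2\sqrt n)$ works.

Since $\epsilon^2\le\ell\Delta$, we have $T\le2\Delta/(\ell a^2)$. Hence

$$s\sqrt{k_0}\le s\sqrt T\le\frac{\delta\epsilon}{200}\sqrt{\Delta/\ell}.$$

This is at most $t_0$ when $\epsilon\le\epsilon_0:=200t_0\delta^{-1}\sqrt{\ell/\Delta}$, which covers the stated Gaussian range. Lemmas A.3 and A.4 then bound the failure probability by $\delta/4+3\delta/4$.

The algorithm uses at most $2T$ rounds. Each client uses at most

$$(3n+1)KT+T+HB/m=O\big(nT+(n^2\Delta/\ell+H)B/m\big)$$

samples. Substituting $B=\tilde O(R^2\ell^2(\sigma^2+\epsilon^2)\epsilon^{-4})$ gives the claim. ∎

## B Nonconvex-Concave

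### B.1 The Hard Instance

Put $\eta=10^{-3}$. Below, $C$ denotes an absolute constant that may change from line to line. Fix $C^\infty$ scalar functions, with bounded derivatives of every positive order, as follows.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac18]$, and equals $1$ on $[\frac14,\infty)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac1{16}]$, and has $\Psi'=1$ on $[\frac18,\infty)$.
- $\phi$ is odd, $|\phi|\le2$, $0\le\phi'\le1$, and $\phi(z)=z$ on $[-1,1]$.
- $W$ is even and convex, equals $0$ on $[-\frac12,\frac12]$, and has $W'=1$ on $[1,\infty)$.
- $\psi(z)=W(4z)/4$, so $\psi'(z)=\operatorname{sign}z$ for $|z|\ge\frac14$.
- $\varsigma$ takes values in $[-1,1]$, equals $-1$ for $|z|\le\frac12$, and equals $1$ for $|z|\ge\frac34$.
- $U(z+2)=-U(z)$, $|U'|\le1$, and $U'=1$ on $[\eta,2-\eta]$.

In particular, $|U'(z)|=1$ whenever $\operatorname{dist}(z,2\mathbb Z)\ge\eta$. Scalar functions act on vectors coordinatewise.

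The variables are $x=(u,v,x_1,\dots,x_T)$ and $y=(a,b)\in\bar Y=[-2,2]^{2k}$. Every block lies in $\mathbb R^k$.

Draw independent uniform *keys* $\beta_0,\dots,\beta_T\in\{\pm1\}^k$. Define

$$p_0=1,\qquad p_t=\tfrac1k\langle\beta_t,\phi(x_t)\rangle\ \ (t\ge1),\qquad \Sigma_t=\sum_{j=t}^T\Gamma(p_j),\qquad A_t(z)=\Gamma\big(\tfrac1k\langle\beta_t,\varsigma(z)\rangle\big),$$

with $\Sigma_{T+1}=0$. Next, define

$$\alpha=\sum_{t=0}^T\big[\Gamma(\Sigma_t)-\Gamma(\Sigma_{t+1})\big]\frac{\mathbf 1+\beta_t}2,\qquad q(a)=\sum_{t=1}^TA_{t-1}(a)\frac{\mathbf 1-\beta_t}2.$$

The vector $\alpha$ encodes the last key present in $x$. The vector $q(a)$ encodes the key that follows the one written in $a$. Put

$$\mathcal A=\sum_{i=1}^k\alpha_iU(u_i),\qquad \mathcal B=k\sum_{t=1}^TA_t(U'(v))\,p_t,\qquad \mathcal M=\sum_{i=1}^kq_i(a)\psi(b_i).$$

The unscaled instance is

$$\begin{aligned}
\bar f(x,y)&=F_0(x)+\Lambda\langle u,a\rangle+\langle v,b\rangle-r(y),\\
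F_0(x)&=\Lambda\mathcal A+\sum_iU(v_i)-\gamma\mathcal B-\Lambda'k\sum_{t=1}^T\Psi(p_t)+\sum_{t,i}W(x_{t,i}),\\
r(y)&=\mathcal M+\lambda\|a\|^2+\tfrac\eta4\|b\|^2-\langle o,y\rangle.
\end{aligned}$$

The offset $o=(o^a,o^b)$ is uniform on $[0,4\Lambda]^k\times[0,4]^k$ and independent of the keys. The constants $\gamma,\lambda,\Lambda,\Lambda'$ are fixed in (6).

For a linear term $g=(g^a,g^b)$, define the phases

$$\theta_i=-(g_i^a+o_i^a)/\Lambda,\qquad\theta_i'=-(g_i^b+o_i^b).$$

For each fixed $g$, they are independent and uniform modulo $4$. Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** $|\langle\beta_s,\beta_t\rangle|\le\eta k$ for all $s\ne t$.
- **(G2)** At most $3\eta k$ indices have $\operatorname{dist}(\theta_i,2\mathbb Z)<2\eta$.
- **(G3)** For each $t\ge1$, at least $0.7k$ indices are *$t$-readable*. An index $i$ is $t$-readable if $\operatorname{dist}(\theta_i',\mathbb Z)\ge2\eta$ and either $\beta_{t,i}=1$ or $\theta_i'\in(-1,1)+4\mathbb Z$.

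The per-index probabilities in (G2) and (G3) are $2\eta$ and $\frac34(1-4\eta)$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le CT^2e^{-k/C}$.

### B.2 Regularity

**Lemma B.1.** *Under (G1), there is an absolute constant $C_1\ge1$ that bounds the Hessian norms of $\mathcal A,\mathcal B,\mathcal M$. It also bounds all of*

$$|\partial_{a_i}\mathcal M|,\qquad|\partial_{b_i}\mathcal M|,\qquad|\partial_{v_i}\mathcal B|,\qquad k^{-1}|\partial_{p_t}\mathcal A|.$$

**Proof.** Call a function *tame* if its value, gradient and Hessian have norms at most $C$, $Ck^{-1/2}$ and $Ck^{-1}$. Each of $p_t$, $A_t(a)$ and $A_t(U'(v))$ is tame and has partial derivatives at most $C/k$. A product of two tame functions is tame.

Suppose that $z\in[-1,1]^k$ satisfies $\langle\beta_t,z\rangle\ge k/8$ for $j\ge1$ keys. Summing these inequalities and using (G1) gives $jk/8\le k\sqrt{j+\eta j^2}$, so $j<70$. Thus, at any point, fewer than 70 terms contribute to $q_i$, to $\mathcal B/k$, or to their derivatives. Both functions are therefore tame, and the first three derivative bounds follow.

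We next show that $\alpha_i$ is tame. Regard it as a function of the numbers $G_j=\Gamma(p_j)$, and put $z_t=(1+\beta_{t,i})/2$. Then

$$\frac{\partial\alpha_i}{\partial G_j}=\sum_{t<j}z_t\big[\Gamma'(\Sigma_t)-\Gamma'(\Sigma_{t+1})\big]+z_j\Gamma'(\Sigma_j).$$

For $j\le j'$, the mixed derivative in $G_j,G_{j'}$ is the same expression with $\Gamma''$ in place of $\Gamma'$. These derivatives are bounded, because $\Sigma_t$ is monotone in $t$ and $\Gamma',\Gamma''$ have bounded variation. They vanish unless $j$ belongs to the suffix $I=\{j:\Sigma_j<\frac14\}$.

A nonnegative function with bounded second derivative satisfies $(\Gamma')^2\le C\Gamma$. Hence $\sum_{j\in I}\Gamma'(p_j)^2\le C$, and so $\|\nabla_p\alpha_i\|\le C$. Likewise, $\nabla_p^2\alpha_i$ is a bounded diagonal matrix plus a matrix of bounded Frobenius norm. The $p_t$ are tame and depend on disjoint blocks, so $\alpha_i$ is tame in $x$. The bound on $\partial_{p_t}\mathcal A$ also follows.

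Finally, $\mathcal A$ and $\mathcal M$ are each sums of $k$ products. Each product pairs a tame function with a bounded smooth function of its own separate coordinate. The Hessian of such a sum has three parts:

- $k$ terms of norm at most $C/k$;
- a cross block with $k$ rows of norm at most $Ck^{-1/2}$;
- a bounded diagonal.

Each part has norm at most $C$. ∎

Now fix

$$\gamma=\frac1{8C_1},\qquad\lambda=C_1+\frac{C_1^2}\eta,\qquad\Lambda=\frac{C_1+4\lambda}\eta,\qquad\Lambda'=C_1\Lambda+1. \tag{6}$$

Under (G1), the Hessian of $\bar f$ is bounded by an absolute constant $L\ge1$. Here we use that the terms $k\Psi(p_t)$ act on disjoint blocks.

The function $r$ is convex. Indeed, the $bb$ block of $\nabla^2\mathcal M$ is positive semidefinite because $q\ge0$. The quadratic form of $\nabla^2r$ at $(\dot a,\dot b)$ is therefore at least

$$(2\lambda-C_1)\|\dot a\|^2-2C_1\|\dot a\|\|\dot b\|+\tfrac\eta2\|\dot b\|^2\ge0.$$

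The definitions also give

$$\max_{y\in\bar Y}\bar f(0,y)-\inf_x\bar f(x,0)\le CkT,\qquad\|\nabla\mathcal M\|^2\le Ck. \tag{7}$$

### B.3 No Stationary Point Before the Last Key

Put $c=\min\{\gamma/4,\sqrt\eta/8\}$.

**Lemma B.2.** *Suppose that $\mathcal G$ holds, that $p_T(x)\le\frac18$, and that $y$ maximizes $\bar f(x,\cdot)+\langle g,\cdot\rangle$ over $\bar Y$. Then $\|\nabla_x\bar f(x,y)\|>c\sqrt k$.*

**Proof.** Assume that the norm is at most $c\sqrt k$. For $t\ge1$ define

$$\pi_t=\frac\Lambda k\,\partial_{p_t}\mathcal A-\gamma A_t(U'(v))-\Lambda'\Psi'(p_t).$$

*Step 1: if $\pi_t\le-\gamma$, then $p_t>\frac14$.* With $z_i=\beta_{t,i}x_{t,i}$,

$$\beta_{t,i}\,\partial_{x_{t,i}}\bar f=\pi_t\phi'(z_i)+W'(z_i).$$

The right side is at most $-\gamma$ whenever $z_i\le\frac12$. On $[-1,\frac12]$ this follows from $\phi'=1$ and $W'\le0$, and below $-1$ from $W'=-1$.

If a fraction $\kappa$ of the indices have $z_i\le\frac12$, then $p_t\ge-2\kappa+(1-\kappa)/2$. So $p_t\le\frac14$ would force $\kappa\ge\frac1{10}$. The gradient norm would then be at least $\gamma\sqrt{k/10}>c\sqrt k$, contrary to our assumption.

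*Step 2: $\alpha$ encodes a key.* Let $s\ge0$ be the largest index with $p_s>\frac18$. Then $s<T$. If $s\ge1$, we have $\pi_s\le C_1\Lambda-\Lambda'=-1$, so $p_s>\frac14$ by Step 1. If $s=0$, then $p_s=1$. In both cases $\Sigma_s=1$ and $\Sigma_{s+1}=0$. Hence $\alpha=(\mathbf 1+\beta_s)/2$.

*Step 3: $a$ encodes the same key.* Since $64c^2\le\eta$, all but $\eta k$ indices satisfy $|\partial_{u_i}\bar f|\le\frac18$. For these indices,

$$|a_i+\alpha_iU'(u_i)|\le\tfrac18.$$

In particular $|a_i|<2$, so optimality of $y$ gives

$$\Lambda(u_i-\theta_i)=\partial_{a_i}\mathcal M+2\lambda a_i.$$

By (6), $|u_i-\theta_i|\le\eta$. If also $\operatorname{dist}(\theta_i,2\mathbb Z)\ge2\eta$, then $|U'(u_i)|=1$. In that case $|a_i|\ge\frac78$ when $\beta_{s,i}=1$, and $|a_i|\le\frac18$ otherwise.

By (G2), $\varsigma(a)$ thus agrees with $\beta_s$ outside $4\eta k$ indices. Its normalized inner product with $\beta_s$ is at least $1-8\eta$. By (G1), its normalized inner product with any other key is at most $9\eta$. Therefore $q(a)=(\mathbf 1-\beta_{s+1})/2$.

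*Step 4: $v$ reveals the next key.* All but $\eta k$ indices satisfy $|\partial_{v_i}\bar f|\le\frac18$. Since $\gamma|\partial_{v_i}\mathcal B|\le\frac18$, these indices have

$$|b_i+U'(v_i)|\le\tfrac14. \tag{8}$$

Again $|b_i|<2$, so optimality of $y$ gives

$$|v_i-\theta_i'-q_i\psi'(b_i)|\le\eta. \tag{9}$$

Consider such an index that is also $(s+1)$-readable.

- Suppose $\beta_{s+1,i}=1$. Then $q_i=0$, and (9) gives $|U'(v_i)|=1$. So $\varsigma(U'(v_i))=1$.

- Suppose $\beta_{s+1,i}=-1$. Then $q_i=1$, and $\theta_i'\in[-1+2\eta,1-2\eta]$ modulo $4$. If $b_i>\frac14$, then (9) puts $v_i$ in $[\eta,2-\eta]$ modulo $4$. There $U'=1$, contradicting (8). If $b_i<-\frac14$, then (9) puts $v_i$ in $[-2+\eta,-\eta]$ modulo $4$. There $U'=-1$, again contradicting (8). So $|b_i|\le\frac14$, which gives $|U'(v_i)|\le\frac12$ and $\varsigma(U'(v_i))=-1$.

By (G3), $\varsigma(U'(v))$ agrees with $\beta_{s+1}$ on at least $(0.7-\eta)k$ indices. Their normalized inner product is at least $0.4-2\eta>\frac14$. Hence $A_{s+1}(U'(v))=1$.

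*Step 5: contradiction.* Since $p_{s+1}\le\frac18$, we have $\Gamma'(p_{s+1})=0$, and so $\partial_{p_{s+1}}\mathcal A=0$. Step 4 then gives $\pi_{s+1}\le-\gamma$. Step 1 forces $p_{s+1}>\frac14$, contradicting the choice of $s$. ∎

### B.4 Hiding the Keys

Fix $\varpi\in(0,1]$. At each call the oracle draws $\xi\sim\mathrm{Bernoulli}(\varpi)$. It returns the gradient of $\bar f$ with $\mathcal M$ replaced by $\xi\mathcal M/\varpi$. This oracle is unbiased. By (7), its variance is at most $Ck(1-\varpi)/\varpi$. A call with $\xi=1$ is *informative*.

**Lemma B.3.** *Fix $g$. An algorithm making at most $N$ calls returns a point with $p_T\ge\frac1{16}$ with probability at most*

$$N\varpi/T+3(N+1)Te^{-k/2048}.$$

**Proof.** Let $\bar f^{(j)}$ be obtained by replacing $\Gamma(p_t)$, $\Psi(p_t)$ and $A_t$ by zero for all $t>j$. Its $\mathcal M$ term involves only the keys $\beta_0,\dots,\beta_{j+1}$. Its other terms involve only $\beta_0,\dots,\beta_j$.

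Simulate the algorithm, answering a call that follows exactly $j$ informative calls by means of $\bar f^{(j)}$. Condition on $o$, the oracle's coins and the algorithm's randomness. By induction, a query or output that follows $j$ informative calls is a function of $\beta_0,\dots,\beta_j$.

For $t>j$, consider the normalized inner products of $\beta_t$ with $\phi(x_t)$, $\varsigma(a)$ and $\varsigma(U'(v))$. These three vectors are independent of $\beta_t$ and have entries in $[-2,2]$. By Hoeffding's inequality, each inner product reaches $\frac1{16}$ with probability at most $e^{-k/2048}$.

If none of these events occurs, every truncated function agrees with the original near its query point. The simulated and actual runs then coincide. If, in addition, fewer than $T$ calls are informative, the output has $p_T<\frac1{16}$. A union bound and Markov's inequality complete the proof. ∎

### Proof of Theorem 3.2

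**Scaling.** Set

$$s_x=\frac{L\epsilon}{c\ell\sqrt k},\qquad s_y=\frac D{4\sqrt{2k}},\qquad E=\frac{L\epsilon^2}{c^2\ell k}.$$

Let $f(x,y)=E\bar f(x/s_x,y/s_y)$ on $Y=s_y\bar Y$, a centered cube of diameter $D$. Give every client this function and the correspondingly scaled oracle. A linear term $g$ for $f$ corresponds to the linear term $s_yg/E$ for $\bar f$.

**Admissibility.** Assume (G1). For small $c_0$ we have $s_x\le s_y$, so the Hessian of $f$ has norm at most $EL/s_x^2=\ell$. By (7),

$$\Phi_g(0)-\inf\Phi_g\le\frac{C_2T\epsilon^2}{\ell}+\frac{D\|g\|}2,\qquad \text{variance}\le\frac{C_2\epsilon^4}{\ell^2D^2}\cdot\frac{1-\varpi}{\varpi},$$

for an absolute constant $C_2$. Choose

$$T=\Big\lfloor\frac{\ell\Delta}{2C_2\epsilon^2}\Big\rfloor,\qquad \frac1\varpi=1+\frac{\ell^2D^2\sigma^2}{C_2\epsilon^4}.$$

Then part 1 holds. For small $c_0$ we also have $T\ge1$ and $N\varpi/T\le\frac1{20}$.

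Neither $T$ nor $\varpi$ depends on $k$. We may therefore choose $k=O(\log(2+N))$ so that $\Pr(\mathcal G^c)$ and $3(N+1)Te^{-k/2048}$ are both at most $\frac1{100}$. Put $n=2k$.

**Hardness.** Fix $g$. By Lemma B.3, with probability at least $0.93$ the event $\mathcal G$ holds and the output $x$ satisfies $p_T(x/s_x)<\frac1{16}$. Suppose that such an $x$ were $\epsilon$-stationary.

The function $f(x',y)+\langle g,y\rangle+\ell\|x'-x\|^2$ is strongly convex in $x'$ and concave in $y$, and $Y$ is compact. It therefore has a saddle point $(\hat x,\hat y)$, where $\hat x$ is the point in Definition 2.1. The vector $\hat y$ maximizes $f(\hat x,\cdot)+\langle g,\cdot\rangle$, and

$$\|\nabla_xf(\hat x,\hat y)\|=2\ell\|\hat x-x\|\le\epsilon.$$

In unscaled units, this gradient has norm at most $s_x\epsilon/E=c\sqrt k$. The unscaled distance from $\hat x$ to $x$ is at most $c\sqrt k/(2L)\le\sqrt k/16$. Since $p_T$ is $k^{-1/2}$-Lipschitz, we get $p_T(\hat x/s_x)\le\frac18$. This contradicts Lemma B.2.

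Finally, condition the distribution of instances on (G1), an event that does not involve $g$. Every instance is then admissible, and the success probability is at most $0.07/0.99<1/10$. ∎
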